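\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Regret-free truth-telling maxmin rules:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arribillaga, Bonifacio and Fernandez on maxmin voting rules with $n\geq 2$ agents and $m\geq 3$ alternatives. If a fixed agent breaks ties, these rules are always regret-free truth-telling. If a fixed order breaks ties, they are so exactly when $n\geq m-1$ or $n$ divides $m-1$. The original proof builds four different profiles. Ours uses one construction throughout and obtains both arithmetic conditions from the same count. The construction also settles negative plurality, and the scoring rules under which every profile has an alternative receiving the top score from all agents.
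\end{abstract}

\section{Introduction}

A group that chooses by voting would like its members to have no reason to lie. With three or more alternatives and unrestricted preferences, the only onto rules under which lying never pays are dictatorships \citep{gibbard,satterthwaite}. A voter, however, often learns nothing about the other ballots except which alternative won. Regret-free truth-telling \citep{fernandez} requires that any lie that might have helped her, given what she learned, might also have hurt her.

\citet{abf}, henceforth ABF, study this property for several families of rules. We take as their main result Theorem 1, which has the longest proof in their paper. It concerns maxmin rules, which choose an alternative whose lowest position in the agents' rankings is as high as possible. With $n\geq 2$ agents and $m\geq 3$ alternatives, the neutral versions of these rules always have the property, and the anonymous versions have it exactly when $n\geq m-1$ or $n$ divides $m-1$.

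The proof in ABF builds one profile for necessity, one for $n\geq m-1$, one for $n$ dividing $m-1$, and one for neutral rules. The last is obtained by editing the actual reports. It is checked in two claims, each split according to who breaks ties.

We prove the full theorem with one construction. Suppose an agent ranks the outcome $k$-th from the bottom. The other agents share out the $m-k$ alternatives she prefers to it and rank their shares last. This takes up at most $d=\lceil (m-k)/(n-1)\rceil$ positions on each ballot. The outcome could not have won unless $d\leq k$. If $d<k$, the construction punishes her lie however ties are broken. Tie-breaking therefore matters only when $d=k$, and the two arithmetic conditions together say just that $d=k$ has no solution with $k\geq 2$. As a result, the three positive cases need only one verification.

The same construction gives a joint proof of Theorems 3 and 5 of ABF, which cover negative plurality and the scoring rules with fewer than $m/n$ positions of non-maximal score.\footnote{We follow the numbering of the revised version of ABF. In the version dated July 2023, these are Theorems 2 and 4.} We do not revisit their other results.

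\subsection{Related literature}

The closest work is ABF itself, and we know of no other proof of the maxmin theorem. Three ingredients of our argument come from that paper, and all are proved again here. First, a profitable lie must lower the outcome and raise something worse. Second, the other agents can punish such a lie by ranking those two alternatives on top and their rivals at the bottom. Third, necessity follows by swapping the first and last alternatives of the tie-breaking order. What we add is the choice of the depth $d$, the use of the actual profile to bound it, and the reduction of all cases to the comparison of $d$ with $k$.

Maxmin winners are the outcomes of fallback bargaining \citep{brams}, and the inequality $d\leq k$ is a form of the pigeonhole bound on how far the bargainers must fall back. The swap used for necessity appears earlier in \citet[Lemma 2]{aziz}, who study obvious manipulations \citep{troyan} of approval rules. Their threshold for those rules is the one in our Theorem \ref{thm:scoring}(i).

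Regret-free truth-telling amounts to the absence of dominating manipulations \citep{conitzer} for a voter who knows only her own preference and the winner. \citet{reijngoud} and \citet{endriss} study that setting. The former show that negative plurality with a fixed tie-breaking order is immune when $n\geq 2m-2$. More recently, \citet{ikeda} and \citet{yoshimura} examine other weakenings of strategy-proofness, mainly for scoring rules and tops-only rules, respectively.

Section \ref{sec:prelim} sets out the model and the construction. Sections \ref{sec:maxmin} and \ref{sec:scoring} treat maxmin and scoring rules, and Section \ref{sec:summary} compares the two proofs of the maxmin theorem. Complete proofs, which use no outside results, are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

There is a set $N$ of $n\geq 2$ \emph{agents} and a set $X$ of $m\geq 3$ \emph{alternatives}. Agent $i$ has a \emph{preference} $P_i$ in the set $\mathcal P$ of strict linear orders on $X$. \emph{Positions} are counted from the bottom, so her worst alternative is in position $1$ and her best is in position $m$. We write a \emph{profile} as $P=(P_i,P_{-i})\in\mathcal P^n$ and call $P_{-i}$ a \emph{subprofile}. A \emph{rule} is a map $f:\mathcal P^n\longrightarrow X$.

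Each rule below forms a set of winners and chooses the best of them according to a tie-breaking order. In the anonymous version of the rule (prefix $A$), this is a fixed strict linear order $\succ$. In the neutral version (prefix $N$), it is the report of a fixed agent, called the \emph{tie-breaker}.

\subsection{Regret-free truth-telling}

A report $P_i'$ is \emph{profitable} for agent $i$ at $P$ if $f(P_i',P_{-i})\,P_i\,f(P)$.

\begin{definition}\label{def:rf}
A rule $f$ is \textbf{regret-free truth-telling} if, whenever a report $P_i'$ is profitable for an agent $i$ at a profile $P$, some subprofile $P^\star_{-i}$ satisfies
\[
f(P_i,P^\star_{-i})=f(P)\qquad\text{and}\qquad f(P)\,P_i\,f(P_i',P^\star_{-i}).
\]
\end{definition}

We will only need subprofiles of the following form.

\begin{definition}\label{def:test}
Fix an agent $i$, distinct alternatives $x$ and $a$, and a set $U\subseteq X\setminus\{x,a\}$. Divide $U$ among the other $n-1$ agents into possibly empty shares of size at most
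\[
d=\left\lceil \frac{|U|}{n-1}\right\rceil .
\]
In a \textbf{test subprofile} for $(x,a,U)$, each of these agents ranks $x$ first, $a$ second, and her own share at the bottom. The rest of her ranking is arbitrary.
\end{definition}

In a test subprofile, every member of $U$ is in position $d$ or lower for some agent other than $i$.

\section{Maxmin rules}\label{sec:maxmin}

Let $mp(y,P)$, the \emph{minimal position} of $y$, be the lowest position that any agent gives to $y$ at $P$. The \emph{maxmin winners} at $P$ are the alternatives that maximize $mp(\cdot,P)$.

\begin{definition}
An \textbf{$A$-maxmin} rule chooses the maxmin winner ranked highest by a fixed order $\succ$. An \textbf{$N$-maxmin} rule chooses the one ranked highest by a fixed agent.
\end{definition}

\begin{theorem}[ABF, Theorem 1]\label{thm:maxmin}
Let $n\geq 2$ and $m\geq 3$.
\begin{enumerate}
\item[(i)] For an $A$-maxmin rule, regret-free truth-telling holds exactly when $n\geq m-1$ or $n$ divides $m-1$.
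\item[(ii)] For an $N$-maxmin rule, it always holds.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:maxmin}.
\end{proof}

An example with $n=3$ and $m=7$ shows the idea. Agent 1 has the preference $P_1$ below and sees that $a$, in position $k=3$, was chosen. A profitable lie has to move $a$ down, so it moves a worse alternative, say $x$, up to position $3$ or higher. Take a test subprofile for $(x,a,\{u_1,u_2,u_3,u_4\})$, which has $d=2$:
\[
\begin{array}{c|ccc}
\text{position} & P_1 & P_2^\star & P_3^\star\\ \hline
7 & u_1 & x & x\\
6 & u_2 & a & a\\
5 & u_3 & w & w\\
4 & u_4 & u_3 & u_1\\
3 & a & u_4 & u_2\\ \hline
2 & x & u_1 & u_3\\
1 & w & u_2 & u_4
\end{array}
\]
If agent 1 is truthful, only $a$ stays above the line in every column, so $a$ is chosen. Under her lie, $a$ falls below the line and $x$ clears it. The outcome is then $x$ or $w$, and both are worse for her than $a$.

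When $d=k$, some of the better alternatives may tie with $a$ or with $x$. This is harmless if another agent breaks ties, since that agent ranks $x$ and $a$ on top. If a fixed order breaks ties, it leaves room for a safe lie.

\section{Scoring rules}\label{sec:scoring}

Fix scores $s_1\leq\dots\leq s_m$ with $s_1<s_m$. An alternative earns $s_k$ from each agent who puts it in position $k$, and the \emph{scoring winners} are the alternatives with the largest total.

\begin{definition}
An \textbf{$A$-scoring} rule chooses the scoring winner ranked highest by a fixed order $\succ$. An \textbf{$N$-scoring} rule chooses the one ranked highest by a fixed agent.
\end{definition}

Let $k^\star$ be the number of positions whose score is less than $s_m$. The case $k^\star=1$ is \emph{negative plurality}.

\begin{theorem}\label{thm:scoring}
Let $n\geq2$ and $m\geq3$, and assume that $k^\star=1$ or $k^\star n<m$.
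\begin{enumerate}
\item[(i)] For an $A$-scoring rule, regret-free truth-telling holds exactly when $k^\star n\geq m-1$.
\item[(ii)] For an $N$-scoring rule, it always holds.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:scoring}.
\end{proof}

The case $k^\star=1$ is Theorem 3 of ABF. The case $k^\star n<m$ is their Theorem 5, stated there for $n>2$. In both cases the winners are the alternatives that appear least often in the bottom $k^\star$ positions. The argument is that of the example, with the line drawn just above position $k^\star$.

\section{Summary}\label{sec:summary}

Table \ref{tab} lists the four parts of Theorem \ref{thm:maxmin} for which ABF build separate profiles, and the reason a test subprofile suffices in each. Here $i$ is the agent who lies and $k$ is the position she truly gives to the outcome.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
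\toprule
Separate construction in ABF & With a test subprofile\\
\midrule
$A$-maxmin, $n\geq m-1$ & $d<k$\\
$A$-maxmin, $n$ divides $m-1$ & $d<k$\\
$N$-maxmin & $d<k$, or $d=k$ and the tie-breaker is not $i$\\
$A$-maxmin, necessity & $d=k$ for some $k\geq 2$\\
\bottomrule
\end{tabular}
\caption{\emph{One construction in place of four.}}\label{tab}
\end{table}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:maxmin}}\label{app:maxmin}

In both directions, $a$ is the alternative in some position $k<m$ of $P_i$, $U$ is the set of the $m-k$ alternatives above it, and $d=\lceil (m-k)/(n-1)\rceil$. Given an alternative $x$ below $a$ in $P_i$, let $P^\star_{-i}$ be a test subprofile for $(x,a,U)$ and put $P^\star=(P_i,P^\star_{-i})$. By construction,
\begin{equation}\label{eq:test}
mp(a,P^\star)=k,\qquad mp(y,P^\star)<k\ \text{ if } aP_iy,\qquad mp(y,P^\star)\leq d\ \text{ if } y\in U.
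\end{equation}
The last bound remains true whatever $i$ reports. Moreover,
\begin{equation}\label{eq:crit}
d=k\iff (n-1)(k-1)<m-k\leq (n-1)k\iff k-1<\frac{m-1}{n}<k.
\end{equation}
So $d=k$ for some $k\geq 2$ exactly when $(m-1)/n$ is a non-integer greater than $1$, that is, exactly when the condition in (i) fails.

\paragraph{Sufficiency in (i), and (ii).}
Let $f$ be $N$-maxmin, or $A$-maxmin with $n$ and $m$ satisfying the condition in (i). Let $P_i'$ be profitable for $i$ at $P$. Put $P'=(P_i',P_{-i})$, $a=f(P)$ and $b=f(P')$, so that $b\in U$.

Each $y\in U$ has $mp(y,P)\leq mp(a,P)\leq k$, although $i$ ranks it above position $k$. Hence
\begin{equation}\label{eq:other}
\text{each $y\in U$ is in position $mp(y,P)\leq k$ of $P_j$ for some $j\neq i$.}
\end{equation}
Thus $|U|\leq (n-1)k$, which gives $d\leq k$. If $i$ is the tie-breaker, no member of $U$ is a winner at $P$. The inequality in \eqref{eq:other} is then strict, and the same count gives $d<k$.

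Next, $P_i'$ puts $a$ below position $k$. Otherwise
\[
mp(a,P')\geq mp(a,P)\geq mp(b,P)\geq mp(b,P')\geq mp(a,P'),
\]
where the third inequality follows from \eqref{eq:other}. Then $a$ and $b$ are winners at both $P$ and $P'$. In particular $i$ is not the tie-breaker, so one and the same order selects $a$ over $b$ and $b$ over $a$, which is impossible.

It follows that $k\geq 2$. The bottom $k-1$ positions of $P_i'$ contain $a$, so they omit one of the $k-1$ alternatives that $P_i$ ranks below $a$. Take that alternative as $x$. At $P^{\star\star}=(P_i',P^\star_{-i})$ we then have
\[
mp(x,P^{\star\star})\geq k>mp(a,P^{\star\star}).
\]

No member of $U$ is chosen at $P^\star$ or $P^{\star\star}$. If $d<k$, this is because $a$ and $x$, respectively, have a higher minimal position. If $d=k$, then $f$ is $N$-maxmin by \eqref{eq:crit}, and the tie-breaker is not $i$ by the count above. In that case $a$ and $x$, respectively, have at least as high a minimal position, and the tie-breaker ranks them above all of $U$.

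Therefore $f(P^\star)=a$ by \eqref{eq:test}, while $f(P^{\star\star})\notin U\cup\{a\}$. That is, $a\,P_i\,f(P^{\star\star})$, as Definition \ref{def:rf} requires.

\paragraph{Necessity in (i).}
Let $f$ be $A$-maxmin and suppose the condition fails. Take $k\geq 2$ with $k-1<(m-1)/n<k$. Then $k<m$, and $d=k$ by \eqref{eq:crit}. Let $a$ be first and $x$ last in $\succ$, and let $P_i$ have $a$ in position $k$ and $x$ in position $k-1$. By \eqref{eq:test}, $a$ is a winner at $P^\star$, so $f(P^\star)=a$.

Let $P_i'$ be $P_i$ with $a$ and $x$ swapped, and consider any profile in which $i$ reports $P_i'$. The bottom $k-1$ positions of all agents hold at most $n(k-1)\leq m-2$ alternatives, so some $y\neq x$ has minimal position at least $k$. This rules out every alternative in the bottom $k-1$ positions of $P_i'$. It also rules out $x$, whose minimal position is at most $k$ and which loses every tie. Hence the outcome lies in $U$.

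So $P_i'$ is profitable at $P^\star$ and never yields an outcome worse than $a$. The rule is not regret-free truth-telling. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:scoring}}\label{app:scoring}

Say that a report \emph{rejects} the alternatives in its bottom $k^\star$ positions, and let $r(y,P)$ be the number of agents who reject $y$ at $P$. The hypotheses imply $k^\star\leq m-2$, so no report rejects its top two alternatives.

The scoring winners are the minimizers of $r(\cdot,P)$. Indeed, if $k^\star=1$, the total of $y$ is $ns_m-(s_m-s_1)r(y,P)$. If $k^\star n<m$, some alternatives are rejected by nobody, and exactly these reach the largest possible total $ns_m$.

\paragraph{Sufficiency in (i), and (ii).}
Let $f$ be $N$-scoring, or $A$-scoring with $k^\star n\geq m-1$. Let $P_i'$ be profitable for $i$ at $P$, and put $P'=(P_i',P_{-i})$, $a=f(P)$ and $b=f(P')$.

The report $P_i$ does not reject $b$: if $k^\star=1$, because $b$ is not last, and if $k^\star n<m$, because nobody rejects $a$ at $P$. Hence $r(b,P)\leq r(b,P')$. If $r(a,P')\leq r(a,P)$, then
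\[
r(a,P')\leq r(a,P)\leq r(b,P)\leq r(b,P')\leq r(a,P').
\]
This makes $a$ and $b$ winners at both profiles, which is impossible as in Appendix \ref{app:maxmin}. Thus $a$ is rejected by $P_i'$ and not by $P_i$. Both reports reject $k^\star$ alternatives, so some $x$ is rejected by $P_i$ and not by $P_i'$.

Let $U$ consist of the $m-k^\star-1$ alternatives other than $a$ that $P_i$ does not reject. Everything outside $U\cup\{a\}$, including $x$, is worse than $a$ under $P_i$. Take a test subprofile $P^\star_{-i}$ for $(x,a,U)$. Nobody rejects $a$ at $P^\star=(P_i,P^\star_{-i})$, and nobody rejects $x$ at $P^{\star\star}=(P_i',P^\star_{-i})$. At both profiles, the winners are therefore the unrejected alternatives.

If $k^\star n\geq m-1$, then $d\leq k^\star$, so the other agents reject all of $U$. Hence $f(P^\star)=a$ and $f(P^{\star\star})\notin U\cup\{a\}$, however ties are broken.\footnote{This covers profitable reports by the tie-breaker, which the proof of Theorem 3(ii) in ABF excludes but which can occur. Take negative plurality with $n=m=3$. Let the tie-breaker rank $b,a,c$ from best to worst, and let the other two agents rank $b$ and $c$ last, respectively. Reporting $b,c,a$ changes the outcome from $a$ to $b$.}

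If $k^\star n<m-1$, then $f$ is $N$-scoring and $r(b,P)\leq r(b,P')=0$. So $b$ is a winner at $P$, and the tie-breaker is not $i$. The tie-breaker thus ranks $x$ first and $a$ second in $P^\star_{-i}$. She chooses $a$ at $P^\star$, where $i$ rejects $x$, and she chooses $x$ at $P^{\star\star}$.

In both cases, $P^\star_{-i}$ meets the requirement of Definition \ref{def:rf}.

\paragraph{Necessity in (i).}
Suppose $k^\star n\leq m-2$. Let $a$ be first and $x$ last in $\succ$, and let $P_i$ have $a$ in position $k^\star+1$ and $x$ in position $k^\star$. If all agents report this ranking, $a$ is chosen.

Let $P_i'$ be $P_i$ with $a$ and $x$ swapped. Every profile has at least two unrejected alternatives, so the outcome is always unrejected and different from $x$. Whenever $i$ reports $P_i'$, the outcome is therefore above position $k^\star+1$ in $P_i'$, and so is better than $a$ under $P_i$. The rule is not regret-free truth-telling. \hfill$\square$

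\end{document}
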